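# Continuous-time SPSA at high gain in noise free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous-time SPSA method of [5] is analyzed for positive definite quadratic functions of $p$ variables, with perturbations given by the signs of independent stationary Ornstein–Uhlenbeck processes. The method is stable for every gain $a$, and we ask whether raising the gain makes it arbitrarily fast. For the function $|\theta|^2/2$ the answer is yes if and only if $p\le4$. More generally, under a generic non-degeneracy condition on the Hessian, the almost sure exponential rate is of order $\sqrt a$ for $p=2$, of order $\log a$ for $p=3$, and of order $1$ for $p\ge5$. For $p=4$, under the same condition, it is at most of order $\log\log a$, and this order is attained when the Hessian is diagonal.

**Keywords:** optimization; stochastic approximation; high gain; random products; Lyapunov exponents; planar Brownian motion.

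## 1 Introduction

This paper determines how much can be gained by increasing the gain of the simultaneous perturbation stochastic approximation (SPSA) method of Spall [11] in continuous time. Gerencsér and Vágó [5] proved that fixed gain SPSA converges geometrically when there is no measurement noise. They also formulated a continuous-time version, with perturbations given by the signs of Gaussian ARMA processes. Their analysis, based on [4], is for small gains.

In discrete time a large gain destroys stability. In continuous time, on a quadratic function, the loss is non-increasing for every gain. Since the rate of the gradient flow is proportional to the gain, it is natural to ask whether SPSA can also be made as fast as we please. We answer this for the simplest ARMA process, the Ornstein–Uhlenbeck process.

The error equation is a degenerate gradient flow of the kind studied in adaptive control. The observation that a large gain may slow down such a flow goes back to Sondhi and Mitra [10]. Chitour, Mason and Prandi [2] showed that the worst rate over a class of persistently exciting signals is of order $1/a$ for large $a$. Colonius and Mazanti [3] obtained arbitrarily fast almost sure decay for a class of randomly switched systems in which the feedback matrices can be designed. These results do not determine the rate for a given rough signal and a scalar gain.

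Our main result is that the answer depends on the dimension, and that the critical dimension is four. The mechanism is as follows. At high gain, the sign changes of one coordinate around a zero annihilate two directions of the error. When two coordinates are nearly zero together, their windings around the origin contract a third direction. The number of windings exceeds $t$ with probability of order $t^{-1/2}$, and the algorithm can follow them up to $t\approx\log^2a$. Contracting all directions takes $p-2$ such episodes close together. This suggests the rate
$$\sum_{t\le\log^2a}t^{-(p-2)/2}.$$

Most of the work is to show that accidental cancellations give nothing faster. For this we use the pivoting idea of Gouëzel [6], developed for matrices by Péneau [7, 8]. We need bounds that are uniform in $a$, and we prove the required version in full.

## 2 The problem formulation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for the coordinate vectors, and $\log^-x=\max(0,-\log x)$. Positive constants $c,C$ may change from line to line. They may depend on $p$ and on the Hessian, but never on $a$.

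Let $L(\theta)=\frac12(\theta-\theta^*)^TA(\theta-\theta^*)$ with $A$ positive definite. Let $X_1,\dots,X_p$ be independent centred stationary Gaussian processes with covariance $e^{-|t-s|/2}$, and put $\Delta_i(t)=\operatorname{sign}X_i(t)$. For every perturbation size, the procedure (10) of [5] is
$$\frac{d}{dt}\widehat\theta=-a\,\Delta(t)\Delta(t)^TA(\widehat\theta-\theta^*).$$
With $y=A^{1/2}(\widehat\theta-\theta^*)$ and $u=A^{1/2}\Delta$ it becomes
$$\dot y=-a\,uu^Ty.\tag{1}$$

The transition matrix $\Phi(s,t)$ of (1) from time $s$ to time $t$ has norm at most $1$. By the subadditive ergodic theorem, with probability 1,
$$\Lambda(a):=\lim_{t\to\infty}-\frac1t\log\|\Phi(0,t)\|=\sup_{T>0}\frac1T\,\mathrm E\big(-\log\|\Phi(0,T)\|\big),\tag{2}$$
and the supremum is also the limit as $T\to\infty$. Thus $-\Lambda(a)$ is the top Lyapunov exponent. By Oseledec's theorem it equals $\lim t^{-1}\log|\widehat\theta(t)-\theta^*|$ for Lebesgue almost every initial condition.

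An *edge* $f=\{\Delta,\Delta'\}$ of *direction* $i$ is a pair of sign vectors differing only in coordinate $i$. Let $U_f$ be the plane spanned by $A^{1/2}\Delta$ and $A^{1/2}\Delta'$. Let $N_f=U_f^\perp$, and let $Q_f$ be the orthogonal projection onto $N_f$.

**Condition 2.1** *(a) $\Delta^TA\Delta'\ne0$ for every edge. (b) $N_f\cap U_{f'}=\{0\}$ whenever $f$ and $f'$ have different directions.*

For diagonal $A$, part (a) says that $2A_{ii}\neq\operatorname{tr}A$ for all $i$, and part (b) always holds. Indeed, let $f,f'$ have directions $i\ne j$, let $\Delta'\in f'$, and suppose $A^{1/2}(s\Delta'+te_j)\in N_f$. Orthogonality to $A^{1/2}e_i$ gives $s=0$, and then orthogonality to $A^{1/2}\Delta$, $\Delta\in f$, gives $t=0$.

In particular $A=I$ satisfies the condition for $p\ge3$. The condition is the non-vanishing of finitely many polynomials in $A$, so for every $p\ge2$ it holds on an open set of full measure.

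**Theorem 2.1** *Under Condition 2.1 the following hold for all sufficiently large $a$.*

1. *If $p=2$, then $c\sqrt a\le\Lambda(a)\le C\sqrt a$.*
2. *If $p=3$, then $c\log a\le\Lambda(a)\le C\log a$.*
3. *If $p=4$, then $c\le\Lambda(a)\le C\log\log a$. If in addition $A$ is diagonal, then $\Lambda(a)\ge c\log\log a$.*
4. *If $p\ge5$, then $c\le\Lambda(a)\le C$.*

**Remark:** Since $\Lambda(a)\le Ca$ for all $a$, part 4 gives $\sup_{a>0}\Lambda(a)<\infty$. For $A=I$ and $p\le2$ the matrices $\Delta\Delta^T$ commute, so $\Lambda(a)=a$. Hence for $A=I$ the rate is unbounded exactly when $p\le4$.

For diagonal Hessians the rate at high gain has a lower bound that does not depend on the conditioning.

**Theorem 2.2** *If $p\ge3$ and $A$ is diagonal and positive definite, then*
$$\liminf_{a\to\infty}\Lambda(a)\ge\frac1{18\log(2p)}.$$

## 3 Bursts of sign changes

The process $X$ is reversible, and $X_i(t)=e^{-t/2}(X_i(0)+B_i(e^t-1))$ with independent Brownian motions $B_i$. We use the following standard facts (cf. [9], and [12] for the last).

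- **(F1)** The stationary $X_i$ has no zero in $[0,T]$ with probability $\frac2\pi\arcsin e^{-T/2}$. So it vanishes in a given interval of length $h$ with probability at most $C\sqrt h$.
- **(F2)** From any starting point, $X_i$ vanishes in $[s,s+h]$ with probability at most $C\sqrt{h/\min(s,1)}$. Also $\mathrm E\log^-|X_i(s)|\le C(1+\log^-s)$.
- **(F3)** Let $s\le t\le1$. Started at $0$, $X_i$ has no zero in $[s,t]$ with probability at most $C\sqrt{s/t}$. Started at $x$, it has no zero in $[0,s]$ with probability at most $C|x|/\sqrt s$, and has one with probability at most $Cs/x^2$.
- **(F4)** Fix a time horizon. Planar Brownian motion started at $x$ enters the disc of radius $\rho\le1/2$ about $0$ with probability at most $C(1+\log^-|x|)/\log(1/\rho)$. If $|x|\le1$, the probability is at least $c/\log(1/\rho)$.

We also use an excitation property. Suppose that on an interval of length at most $C/a$ the signal $\Delta$ stays in an edge $f$ and spends time at least $c/a$ at each vertex. Then the transition matrix has norm at most $1-c'$ on $U_f$. Indeed, $\frac d{dt}|y|^2=-2a(u^Ty)^2$. A unit vector of $U_f$ that lost almost no norm would stay almost fixed and be almost orthogonal to both values of $u$, which is impossible.

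Call the intervals $[n,n+1]$ *blocks*. The zero sets of different coordinates are almost surely disjoint and closed. The zeros in a block therefore form finitely many maximal strings of zeros of a single coordinate. The intervals $[s_k,t_k]$, $k=1,\dots,m$, spanned by these strings are the *bursts* of the block. Put $g_k=t_k-s_k$.

During burst $k$ the signal stays in an edge $f_k$, and
$$\Phi(s_k,t_k)=Q_{f_k}+K_k,$$
where $K_k$ acts in $U_{f_k}$ and vanishes on $N_{f_k}$. In the *pause* between two consecutive bursts $\Delta$ is constant. The transition matrix $D$ of a pause satisfies $DQ_f=Q_fD=Q_f$ for both neighbouring edges.

Let $\mathcal G$ be generated by the times and directions of the bursts, and by all of $X$ except the vanishing coordinate inside each burst. Given $\mathcal G$, the omitted pieces are independent Ornstein–Uhlenbeck bridges from $0$ to $0$. To see this, use the strong Markov property at $s_k$ and decompose the vanishing coordinate at its last zero before $s_{k+1}$ or the end of the block. The latter time is determined by the other coordinates.

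**Lemma 3.1** *Let $K=K_k$ and $b=ag_k$.*

*(i) For each $\varepsilon>0$ we have $\mathrm P(\|K\|>\varepsilon\mid\mathcal G)\le C_\varepsilon b^{-1/4}$.*

*(ii) Under Condition 2.1(a), uniformly in the vectors $v,y$,*
$$\mathrm E\big[(\log^-|1+v^TKy|)^2\mid\mathcal G\big]\le C(1+\log^-b)^2.$$

*Proof.* An Ornstein–Uhlenbeck bridge of length at most $1$ has a bounded density with respect to the Brownian bridge, proportional to $\exp(-\frac18\int B^2)$. By scaling we may therefore take gain $1$ and a Brownian bridge of length $b$. We work in the plane $U_f$, and denote the two values of $u$ by $u,u'$.

First take a free Brownian motion and $0<h\le1$. Its successive excursions of length at least $h$, their signs, and the gaps between them are independent. The lengths have density proportional to $\tau^{-3/2}$.

Divide these excursions into consecutive groups of four. Call a group, with lengths $\tau_1,\dots,\tau_4$, *good* if

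- its signs are $+,-,+,-$;
- its three inner gaps have length at most $h$;
- both $\tau_1+\tau_3$ and $\tau_2+\tau_4$ lie in $[3h,4h]$.

This has a positive probability independent of $h$. By Wald's identity the end $\sigma_n$ of the $n$-th good group satisfies $\mathrm E\sigma_n^{1/4}\le Cnh^{1/4}$.

On $\{\sigma_n<b\}$ the bridge up to time $\sigma_n$ has density $(b/(b-\sigma_n))^{1/2}\ge1$ with respect to the free motion, and it continues as a bridge of length $b-\sigma_n$. So it contains $n$ good groups except with probability $Cn(h/b)^{1/4}$. Taking $h=1$ and using the excitation property proves (i).

For (ii) suppose $\sigma_1<b$. Condition on the sums $\tau_1+\tau_3$ and $\tau_2+\tau_4$ of the first good group, on the paths in its gaps, and on the path outside it. This fixes $\sigma_1$. Hence $\tau_1,\tau_2$ are conditionally independent, with densities at most $C/h$.

We have $v^TKy=v_1^T\Psi y_1$ with $v_1,y_1$ fixed, where
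$$\Psi=D'(\tau_4)G_3D(\tau_3)G_2D'(\tau_2)G_1D(\tau_1),\qquad D(\tau)=I-R+e^{-|u|^2\tau}R.$$
Here $R$ projects onto $u$, the matrices $D',R'$ are defined likewise from $u'$, and $G_i=I+O(h)$. If $|v_1||y_1|<1/2$, then $|1+v^TKy|>1/2$. Suppose that $|v_1||y_1|\ge1/2$.

Put $\xi=e^{-|u|^2\tau_1}$ and $\xi'=e^{-|u'|^2\tau_2}$. Then $1+v_1^T\Psi y_1$ is a Laurent polynomial in $\xi,\xi'$ with exponents in $\{-1,0,1\}$. Up to factors $1+O(h)$, the coefficients of the four monomials $\xi^{\pm1}\xi'^{\pm1}$ are
$$v_1^T(I-Z')G_3(I-Z)G_2Z'G_1Zy_1,\qquad Z\in\{R,I-R\},\quad Z'\in\{R',I-R'\}.$$
The vectors $u,u'$ are neither parallel nor orthogonal. So for $h\le h_0$ this coefficient has modulus at least $c|(I-Z')v_1||Zy_1|$, and one of the four is at least $c$.

A quadratic with a coefficient of modulus at least $\mu$ is smaller than $\zeta$ in modulus on a subset of $[0,1]$ of measure at most $C\sqrt{\zeta/\mu}$. Multiply our polynomial by $\xi\xi'$ and apply this in each variable in turn, with intermediate level $\sqrt\zeta$. The set where the polynomial is at most $\zeta$ in modulus has area at most $C\zeta^{1/4}$. Thus for $\zeta<1/2$,
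$$\mathrm P(|1+v^TKy|\le\zeta\mid\mathcal G)\le C(h/b)^{1/4}+C\zeta^{1/4}h^{-2}.$$
The choice $h=h_0\zeta^{1/9}$ gives the bound $C(1+b^{-1/4})\zeta^{1/36}$. Integration gives (ii). ∎

Fix a small $\varepsilon>0$, depending only on $A$. Call a burst *weak* if $\|K_k\|>\varepsilon$, and *strong* otherwise. Put $\pi_k=\min(1,a(s_{k+2}-s_k))$ for $2\le k\le m-2$, and $\pi_k=1$ for the other $k$.

**Lemma 3.2** *In each block, for $a\ge2$,*
$$\mathrm E\sum_k\pi_k(ag_k)^{-1/10}\le C,\qquad \mathrm P(\text{some burst is weak})\le C/\log a.$$

*Proof.* Take the block $[0,1]$. Each of the first two bursts starts at the first zero $\sigma_i$ of some $X_i$. Its length is at most $t$ only if one of the following happens:

- $\sigma_i\in[1-\sqrt t,1]$;
- another coordinate vanishes in $[\sigma_i,\sigma_i+\sqrt t]$;
- $X_i$ has no zero in $(\sigma_i+t,\sigma_i+\sqrt t]$.

Each event has probability at most $Ct^{1/4}$. So the first two bursts, and by reversal the last two, contribute at most $Ca^{-1/10}$ to the expectation.

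Let $d(x)$ be the second smallest of the numbers $|x_i|$, and let $r_k=\min(1,d(X(s_k)))$. For each dyadic $\rho\le1$,
$$\mathrm E\#\{k:\rho/2<r_k\le\rho\}\le C.\tag{3}$$
Indeed, after such a start the following has conditional probability at least $c$. During $[s_k,s_k+\rho^2]$ no other coordinate vanishes and, if $\rho<1$, two coordinates stay in $[-2\rho,2\rho]$. These intervals are disjoint subsets of $[0,2]$. The expected time in $[0,2]$ with two coordinates in $[-2\rho,2\rho]$ is at most $C\rho^2$, and (3) follows.

Let $g^*$ and $\ell^*$ be the values that $g_k$ and $s_{k+2}-s_k$ would have if the block did not end. Condition on the past at $s_k$, write $r=r_k$, and use (F3) with the intermediate time $r\sqrt t$. Times are now counted from $s_k$.

If $g^*\le t\le r^2$, then another coordinate vanishes before $r\sqrt t$, or the current one has no zero in $(t,r\sqrt t]$. If $\ell^*>t$, where $r^2<t\le1$, then the nearest other coordinate has no zero before $r\sqrt t$, or the current one has none in $[r\sqrt t,t]$. In these ranges, therefore,
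$$\mathrm P(g^*\le t)\le C(t/r^2)^{1/4},\qquad \mathrm P(\ell^*>t)\le C(r^2/t)^{1/4}.$$
It follows that
$$\mathrm E(ag^*)^{-1/5}\le C(ar^2)^{-1/5},\qquad \mathrm E\min(1,a\ell^*)\le C\min(1,ar^2)^{1/4}.$$
By the Cauchy–Schwarz inequality and (3), the remaining bursts contribute at most
$$C\sum_\rho\min(1,a\rho^2)^{1/8}(a\rho^2)^{-1/10}\le C.$$

For the second claim, (F4) shows that some $r_k\le a^{-1/4}$ with probability at most $C/\log a$. By Lemma 3.1(i), a burst is weak with conditional probability at most $C(ag_k)^{-1/10}$. The estimates above then bound the expected number of weak bursts with $r_k>a^{-1/4}$ by $Ca^{-1/20}$. ∎

## 4 The planar case and the lower bounds

**The case $p=2$.** Up to sign, $u$ takes two values $u,u'$. With probability at least $ca^{-1/2}$, the coordinate $X_2$ is positive on $[0,1/a]$, while $X_1$ is positive on the first quarter of this interval and negative on the last. The excitation property and (2), with $T=1/a$, give $\Lambda(a)\ge c\sqrt a$.

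For the upper bound choose the signs so that $u^Tu'<0$. The cone $\{u^Ty\ge0,\ u'^Ty\ge0\}$ is invariant under (1). Its angle is acute, and its boundary rays lie in $u^\perp$ and $u'^\perp$. Hence a vector of the cone loses at most a bounded factor during any interval on which $\Delta$ is constant. The same is true of any interval of length $1/a$. Divide time into such intervals. By (F1), on average at most $C\sqrt a$ of them per unit time contain a zero. Thus $\Lambda(a)\le C\sqrt a$.

From now on $p\ge3$.

**The constant lower bound.** By Lemma 3.1(i), for integer $T$ the matrix $\Phi(0,T)$ converges in probability, as $a\to\infty$, to the ordered product of the $Q_{f_k}$. With positive probability the first block uses all $p$ edges at the vertex $\mathbf 1=(1,\dots,1)^T$. Their spaces $N_f$ have trivial intersection, so the product then has norm less than $1$. Fatou's lemma and (2) give $\liminf\Lambda(a)>0$.

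**Proof of Theorem 2.2.** We claim that the limiting product has squared norm at most $1/2$ once every direction has occurred.

We may start from $y\perp u(0)$. Put $w_i=A_{ii}/\operatorname{tr}A$ and write
$$y_i=\sqrt{w_i}\,\Delta_i(z_i-\bar z),\qquad \bar z=\sum_iw_iz_i,$$
with $\bar z=0$ initially. A projection of direction $i$ replaces $z_i$ by the weighted mean of the others, which is also the new $\bar z$. It reduces $|y|^2$ by at least $w_i(z_i-\bar z)^2$. It makes $y_i=0$, so a change of $\Delta_i$ has no effect.

Consider a step at which $|\bar z|$ attains its maximum $\mu$, and let $S$ be the set of directions used up to that step. For $i\in S$ we have $|z_i|\le\mu$. At that step, therefore,
$$|y|^2=\sum_iw_i(z_i^2-\mu^2)\le\sum_{i\notin S}w_i(z_i^2-\mu^2).$$
The $z_i$ with $i\notin S$ still have their initial values. The first later use of such an $i$ removes at least $w_i(z_i^2/2-\mu^2)$. This proves the claim.

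Take $T=\lceil2\log(2p)\rceil\le3\log(2p)$. By (F1), every direction occurs in $[0,T]$ with probability at least $1-pe^{-T/2}\ge1/2$. Hence $\liminf\Lambda(a)\ge(\log2)/(4T)$, which implies the theorem. ∎

**The cases $p=3$ and $p=4$.** Let $\mathcal E_t$ be the following event, which depends only on $X_1,X_2$. The pair produces at least $t$ bursts in $[0,1]$, these are all strong when the other signs are held at $+1$, and both coordinates are positive on $[1,2]$. We show that
$$\mathrm P(\mathcal E_t)\ge c/\sqrt t\qquad\text{for }1\le t\le c'\log^2a.\tag{4}$$

Put $\ell=C_0\sqrt t$ with $C_0$ large. By (F4), the planar Brownian motion underlying $(X_1,X_2)$ reaches radius $e^{-2\ell}$ before time $1/4$ with probability at least $c/\ell$. Follow it from there to radius $e^{-\ell}$.

By the skew-product representation, its angle meanwhile performs a Brownian motion for an independent time. That time is $\ell^2$ times a positive random variable with a fixed law. A passage from one axis to the other takes mean angular time $\pi^2/4$. So with probability at least $1/2$ there are at least $t$ passages, and radius $e^{-\ell}$ is reached before time $1/2$. From there both coordinates are positive on $[1,2]$ with probability at least $c$.

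Finally, by Lemma 3.2 conditioned on the other coordinates staying positive, excluding weak bursts costs at most $C/\log a$. This proves (4).

Suppose that $\mathcal E_t$ occurs and the other coordinates are positive on $[0,1]$. Let $\Pi$ be the projection onto the orthogonal complement of $A^{1/2}\operatorname{span}(\mathbf 1,e_1,e_2)$. On this three-dimensional span, two consecutive bursts, each with its pause, act within $\varepsilon$ of the projections onto two distinct lines. For small $\varepsilon$ it follows that
$$\|\Phi(0,1)-\Pi\|\le Ce^{-ct}.\tag{5}$$

For $p=3$ we have $\Pi=0$. Taking $t=c'\log^2a$ in (4) and (5) gives $\Lambda(a)\ge c\log a$.

Let $p=4$ and let $A$ be diagonal. Intersect $\mathcal E_t$ with its mirror image for $(X_3,X_4)$ under $s\mapsto2-s$. The two events are independent. On their intersection (5) holds, and so does its analogue for $\Phi(1,2)$ with a projection $\Pi'$.

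The range of $\Pi$ lies in $\operatorname{span}(e_3,e_4)$ and that of $\Pi'$ in $\operatorname{span}(e_1,e_2)$. Thus $\Pi'\Pi=0$, and
$$\mathrm P\big(-\log\|\Phi(0,2)\|\ge ct-C\big)\ge c/t\qquad\text{for }1\le t\le c'\log^2a.$$
Integration over $t$ gives $\Lambda(a)\ge c\log\log a$.

## 5 The general case: upper bounds

Let $p\ge3$, assume Condition 2.1, and let $a$ be large. We replace $\Phi$ by a product of near-projections, cut this product at places where norms almost multiply, and estimate the pieces.

### 5.1 Marked blocks

Let $Q_j$ be the projection belonging to the edge of direction $j$ at $\mathbf 1$. Let $V$ be the range of $Q_1$, so that $\dim V=p-2$. Let $\Gamma$ be the monoid generated by the symmetric maps $\gamma_j=Q_1Q_j|_V$, $2\le j\le p$. Put $\eta=8^{-4}/2$. The next lemma gives a Schottky family in the spirit of [1].

**Lemma 5.1** *There are $\delta\in(0,1)$, unit vectors $\alpha_1,\dots,\alpha_\nu\in V$ and elements $S_{kl}\in\Gamma$, $1\le k,l\le\nu$, with two properties.*

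*(i) For each unit $x\in V$, at most $\eta\nu$ indices $k$ satisfy $|\alpha_k^Tx|<\delta$.*

*(ii) A positive multiple of $S_{kl}$ is within $\delta^4/8$ of $\alpha_k\alpha_l^T$.*

*Proof.* The vectors $n_j=Q_1A^{1/2}e_j$, $j\ge2$, span $V$, and their only linear relation is $\sum n_j=0$. The map $\gamma_j$ fixes $n_j^\perp$ pointwise. By Condition 2.1(b) it multiplies $n_j$ by a number in $(0,1)$.

A subspace invariant under a power of $\gamma_j$ therefore contains $n_j$ or is orthogonal to it. If this holds for every $j$, the subspace is $0$ or $V$. Otherwise, projecting the relation onto it would give a shorter relation.

Let $z\in V$ be a unit vector orthogonal to $n_2,\dots,n_{p-2}$. Each $\gamma_j$ permutes the maximal subspaces of the smallest finite union of subspaces containing $\Gamma z$. By the preceding paragraph this union is $V$.

We can thus choose $h_1,\dots,h_\nu\in\Gamma$, with $\nu\ge p/\eta$, such that any $p-2$ of the vectors $\alpha_k=h_kz/|h_kz|$ are independent. Compactness gives (i). Since $(\gamma_2\cdots\gamma_{p-2})^n\to zz^T$, the elements $S_{kl}=h_k(\gamma_2\cdots\gamma_{p-2})^nh_l^T$ satisfy (ii) for large $n$. ∎

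Write each $S_{kl}$ as a word $Q_1Q_{j_r}Q_1\cdots Q_{j_1}Q_1$. A block *spells* $(k,l)$ if its bursts have exactly the edges of this word, in order, and all have length at least $c_0$. Let $P_{kl}(x,x')$ be the probability of this, given the values $x,x'$ of $X$ at the ends of the block.

For $x,x'$ in the positive orthant, every such sequence of edges has positive probability: let the coordinates dip below zero one after another. We can therefore fix $c_0>0$ so that $q=\min_{k,l}P_{kl}$ is positive on a set of positive measure.

Give each block an independent uniform label $(k,l)$. If the block spells its label, *mark* it with probability $q/P_{kl}$, using an independent coin. Given the values of $X$ at integer times, the marks, and the paths in unmarked blocks, the labels of the marked blocks are independent and uniform.

Let $M(s,t)$ be the number of marked blocks in $[s,t]$. Then
$$\mathrm E\,2^{-M(0,n)}\le e^{-cn}.\tag{6}$$
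Indeed, the operator $\phi\mapsto\mathrm E_x[2^{-M(0,1)}\phi(X(1))]$ on Gaussian $L^2$ is dominated by the Mehler kernel. It is therefore compact, and its norm is attained at non-negative functions. Norm $1$ would force these functions to be constant and marks to have probability zero.

### 5.2 The modified product

Call $[s_k,s_{k+1}]$, $k<m$, the $k$-th *link* of a block. Take a grid in time with spacing $\varepsilon/(a\max|u|^2)$ and an independent uniform phase.

A burst is *primary* if it is first or last in its block, or if its link contains a grid point. *Select* all primary bursts. If a primary burst $k$ has the same direction as the preceding primary burst of its block, select burst $k-1$ as well.

Given $X$, burst $k$ is selected with probability at most $C\pi_k$. For large $a$ all bursts of marked blocks are selected. Two consecutive selected bursts have the same edge or different directions. This also holds across blocks, because there the two edges share a vertex.

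Define $\widetilde\Phi$ by replacing $K_k$ by $0$ in every selected weak burst and in every burst of a marked block. A marked block then contributes exactly $S_{kl}Q_1$.

Cut time at the end of the pause following each selected burst. This writes $\widetilde\Phi$ as a product with one factor $F_k$ for each selected burst. The pause before the very first burst fixes the corresponding $N_f$ and can be ignored. The unselected links inside a factor form an interval without grid points, so
$$\|F_k-Q_{f_k}\|\le2\varepsilon.$$

By Condition 2.1(b) there is $\kappa\in(0,1/4]$ such that $|Q_{f'}y|\ge4\kappa|y|$ on $N_f$ for all consecutive selected edges $f,f'$. We require $2\varepsilon\le\kappa^2$. Put $\mathcal C_f=\{y:|y-Q_fy|\le\kappa|y|\}$. On $\mathcal C_f$ we have $|Q_{f'}y|\ge2\kappa|y|$, so the factor $F$ belonging to $f'$ satisfies
$$F\mathcal C_f\subset\mathcal C_{f'},\qquad |Fy|\ge\kappa|y|\quad\text{for }y\in\mathcal C_f.\tag{7}$$

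**Lemma 5.2** $\mathrm E(-\log\|\Phi(0,n)\|)\le\mathrm E(-\log\|\widetilde\Phi(0,n)\|)+Cn.$

*Proof.* Condition on $\mathcal G$, the grid, the labels and the coins. This determines the selection and the marks, and leaves the $K_k$ independent. Start from $\widetilde\Phi$, which is non-zero by (7), and restore the $K_k$ one at a time.

At burst $k$ let $Y,Y'$ be the products on its two sides. They do not depend on $K_k$. If $YQ_{f_k}Y'\ne0$, testing on its top singular vectors gives
$$\|Y(Q_{f_k}+K_k)Y'\|\ge\|YQ_{f_k}Y'\|\,|1+v^TK_ky|,$$
with $v,y$ independent of $K_k$. So restoring $K_k$ raises $-\log\|\cdot\|$ by at most $\log^-|1+v^TK_ky|$, which is almost surely finite.

In an unmarked block this cost arises only if the burst is selected and weak. By Lemma 3.1 and the Cauchy–Schwarz inequality, its conditional mean is at most
$$C\min(1,b^{-1/8})(1+\log^-b)\le Cb^{-1/10},\qquad b=ag_k.$$
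Lemma 3.2 bounds the total by $C$ per block. A marked block has boundedly many bursts, each with $b\ge ac_0$, and Lemma 3.1(ii) applies directly. ∎

Two links belong to the same *run* if only two coordinates vanish on the smallest interval containing both. This divides the sequence of all links into consecutive classes.

Number the marked blocks in $[0,\infty)$ as $1,2,\dots$. For $i<j$ let $W(i,j):V\to V$ be the modified transition from the end of marked block $i$ to the start of marked block $j$, followed by $Q_1$.

**Lemma 5.3** *Choose at most $p-3$ runs. Let $N$ be the number of links between the marked blocks $i$ and $j$ that contain a grid point and lie in none of the chosen runs. Let $\ell$ be the time between the starts of the two blocks. Then*
$$-\log\|W(i,j)\|\le C(\ell+N).$$

*Proof.* For a chosen run, let $k$ and $k'$ be its first and last links in this stretch that contain a grid point. From $k$ to $k'$ the signal stays in a two-dimensional face of the cube. The values of $u$ on this face span a three-dimensional space. Let $\Pi$ be the projection onto its orthogonal complement. Every factor after $F_k$, up to and including $F_{k'}$, preserves $\Pi y$.

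Require that the vector $y$ just after $F_k$ satisfy $Q_{f_k}y=\Pi y$. This is one linear condition on the initial vector. Since $y\in\mathcal C_{f_k}$, it gives $|\Pi y|\ge|y|/2$. So all those factors together lose at most a factor $2$.

As $\dim V=p-2$, some non-zero initial vector satisfies the conditions of all the chosen runs. At most $C(\ell+N)$ factors remain, and (7) applies to each. ∎

### 5.3 Pivots

Let $\mathcal H$ be generated by $X$ at integer times, the marks, the grid, and the paths in unmarked blocks. If marked block $j$ has label $(k,l)$, put $\alpha^j=\alpha_k$ and $\beta^j=\alpha_l$. Call $(i,j)$ *open* if
$$|(\beta^j)^TW(i,j)\alpha^i|\ge\delta^2\|W(i,j)\|.$$
Given $\mathcal H$, the matrix $W(i,j)$ depends only on the labels strictly between $i$ and $j$. Apply Lemma 5.1(i) first to $\alpha^i$ and then to $\beta^j$. Averaging over these two alone, the pair fails to be open with probability at most $2\eta$.

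**Lemma 5.4** *There is an infinite set of marked blocks, called pivots, such that consecutive pivots form open pairs. Given $\mathcal H$, any $n$ prescribed consecutive marked blocks contain no pivot with probability at most $C2^{-n}$.*

*Proof.* Start with a stack of infinitely many tokens numbered $0$, and declare all pairs $(0,j)$ open. At stage $j$ remove the top token, say $i$, and test $(i,j)$. If it is open, add two tokens numbered $j$. The height $H_j$, measured from $H_0=0$, moves by $\pm1$. Call $j$ a pivot if $H_k\ge H_{j-1}$ for all $k\ge j$.

Let $\mathcal B(i,l)$ be the event that stages $i+1,\dots,i+l$ remove only tokens numbered at least $i$, and that at least half of their tests fail. Fix the outcomes of these $l$ tests. This fixes the tested pairs. They have distinct right ends, and they do not cross, meaning that $i_1<i_2<j_1<j_2$ never occurs.

Each positive left end occurs at most twice. So we can choose at least $l/4$ failed pairs with distinct left ends. If $(i_1,j_1)$ is a longest of these, then the label components giving $\alpha^{i_1}$ and $\beta^{j_1}$ enter none of the other chosen tests. Integrate them out and repeat. Summing over the outcomes gives
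$$\mathrm P(\mathcal B(i,l)\mid\mathcal H)\le2^l(2\eta)^{l/4}=4^{-l}.$$
In particular $H_l>0$ for all large $l$. So $H$ attains its minimum, and a first pivot exists.

Let $i$ be a pivot. If the height never returns to $H_{i-1}$, then $i+1$ is the next pivot. If it first returns at stage $k$, then $k+1$ is the next pivot. In both cases the next pivot was tested successfully against a token $i$.

This also shows that a maximal string $i+1,\dots,i+l$ of non-pivots implies $\mathcal B(i,l)$. The same holds for the initial string, since there $H_l\le0$. The probability in the lemma is therefore at most $\sum_{l\ge n}l4^{-l}$. ∎

Let $i<j$ be consecutive pivots, and write $W=W(i,j)$. Suppose the vector after block $i$ is $\alpha^i+r\in V$, with $|r|\le\delta^2/2$. Then $z=W(\alpha^i+r)$ satisfies
$$|(\beta^j)^Tz|\ge\delta^2\|W\|/2,\qquad |z|\le2\|W\|.$$
By Lemma 5.1(ii), the vector after block $j$ is $\mu(\alpha^j+r')$, with $|r'|\le\delta^2/2$ and $|\mu|\ge c\|W\|$. Thus the norms of the stretches between pivots multiply, up to a constant for each stretch.

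In each stretch, rank the runs by the length of their shortest link in that stretch. Apply Lemma 5.3 to the $p-3$ runs with the smallest values, or to all runs if there are fewer.

Call a link *exposed* if there are $p-3$ other links, none longer than it, such that the $p-2$ links lie in distinct runs and no pivot lies between them. Every link counted by $N$ is exposed. Hence
$$-\log\|\widetilde\Phi(0,n)\|\le Cn+C\,\#\{\text{exposed links in }[0,n]\text{ containing a grid point}\}+R_n.\tag{8}$$

Here we have extended the product to the first pivot after time $n$, which can only decrease its norm. The term $R_n$ accounts for the stretch containing $n$ and for the initial stretch. By (7) the initial stretch maps the space $N_f$ of the first burst onto $V$, so the induction can be started at the first pivot with $r=0$. Also by (7), each of these two stretches costs at most $Ca$ times its length. Lemma 5.4 and (6) give $\mathrm ER_n\le Ca$, uniformly in $n$.

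### 5.4 Counting exposed links

Let $h=2^{-j}$. A *window of level $j$* is an interval of length $h$ inside a block, with left end in $(h/2)\mathbb Z$.

**Lemma 5.5** *For $j\ge j_0$, a window of level $j$ contains an exposed link with probability at most $C2^{-j}\omega_j$, where*
$$\omega_j=1\quad(p=3),\qquad\omega_j=1/j\quad(p=4),\qquad\omega_j=(\log j)^2/j^2\quad(p\ge5).$$

*Proof.* It suffices to treat links formed by the coordinates $1$ and $2$. Let $\mathcal Z$ be the event that both vanish in the window. By (F1), $\mathrm P(\mathcal Z)\le Ch$, which settles $p=3$.

Take $j_0$ so large that $h<c_0$. Then links of length at most $h$ lie in unmarked blocks, whose paths are $\mathcal H$-measurable. Also, given $\mathcal Z$, the value of $X$ at distance at least $1$ from the window has a bounded density with respect to the stationary law. This holds because $X_1$ and $X_2$ restart from zero.

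A *collision* is an interval of length at most $h$ whose ends are zeros of different coordinates. Put $\psi(x)=1+\log^-d(x)$. Then
$$\mathrm P_x(\text{a collision in }[0,3])\le C\psi(x)/j.\tag{9}$$
Indeed, outside an event of probability $Ch$, the increments of the $B_i$ over spans of length at most $e^3h$ in $[0,e^3]$ are smaller than $h^{1/3}$. A collision then brings a pair of the underlying Brownian motions into the disc of radius $h^{1/3}$, and (F4) applies.

Combining (9) with (F2), we get for $s\le1\le T$
$$\sup_x\mathrm P_x(\text{a collision in }[s,T])\le C\big(T+\log(1/s)\big)/j.\tag{10}$$

*The case $p=4$.* There is a second collision, in another run. We assume it comes later. The other case follows by the same estimates in reversed time.

Suppose first that the window is in the block $[n,n+1]$ and the second collision is in $[n+l,n+l+1]$, with $l\ge3$. By Lemma 5.4 and (9), the probability is at most
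$$\frac Cj\,\mathrm E\big[1_{\mathcal Z}\,2^{-M(n+2,\,n+l)}\,\psi(X(n+l))\big]\le\frac{Che^{-cl}}j.$$
The last step uses the density bound, the Cauchy–Schwarz inequality and (6). The sum over $l$ is at most $Ch/j$.

Otherwise shift time so that the window is $[0,h]$. The second collision lies in $[0,3]$. Let $\sigma=\min(\sigma_3,\sigma_4)$, where $\sigma_i$ is the first positive zero of $X_i$. Since the runs differ, the second collision ends at or after $\sigma$. The time $\sigma$ is independent of $X_1,X_2$, and $\mathrm P(\sigma\le s)\le C\sqrt s$.

Condition on $\mathcal Z$. By (F2), outside probability $Ch^{1/4}$ we have $\sigma>\sqrt h$, and neither $X_1$ nor $X_2$ vanishes in $[\sigma-h,\sigma]$. The second collision then lies in $[\sigma,\sigma+3]$. By the strong Markov property and (9), it remains to show that
$$\mathrm E\big[\psi(X(\sigma));\ \sigma>\sqrt h\mid\mathcal Z\big]\le C.$$
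We have
$$\psi(X(\sigma))\le1+\log^-|X_1(\sigma)|+\log^-|X_2(\sigma)|+\log^-|X_3(\sigma_4)|+\log^-|X_4(\sigma_3)|.$$
By (F2), the first two logarithms contribute at most $C(1+\mathrm E\log^-\sigma)\le C$. The variables $X_3(\sigma_4)$ and $X_4(\sigma_3)$ are standard normal. This completes the case $p=4$.

*The case $p\ge5$.* Put $T=C_1\log j$ and $s=j^{-6}$, and again shift the window to $[0,h]$.

Suppose one of the other links is not contained in $[-T,T]$. Then on one side of the window at least $T-C$ consecutive blocks, starting at distance between $1$ and $2$ from it, contain no pivot. By Lemma 5.4, the density bound and (6), this has probability at most $Che^{-cT}$. For large $C_1$ this is at most $Ch/j^2$.

Next consider the event that three coordinates vanish in some interval of length $3s$ in $[-T,T]$. Given $\mathcal Z$ the coordinates are independent. By (F1), (F2) and reversibility, three of them vanish in $[3ls,3ls+6s]$ with conditional probability at most
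$$C\sqrt s\,\big((1+|l|)^{-1}+s\big).$$
The sum over $|l|\le T/s$ is at most $C\sqrt s\,(T+\log(T/s))\le C/j^2$.

In the remaining case, the links from distinct runs are at least $2s$ apart. So $[-T,T]$ contains two collisions at distance at least $s$ from each other and from the window. Let $\rho=C(\log j)/j$ be the bound in (10).

If both collisions are later than the window, apply the Markov property at time $h$, and again when a collision in $[h+s,\infty)$ is first completed. This gives the bound $\rho^2\mathrm P(\mathcal Z)$. If both are earlier, reverse time. If there is one on each side, apply the Markov property at time $h$ and then reverse time. In each case the probability is at most $Ch(\log j)^2/j^2$. ∎

**Completion of the proof of Theorem 2.1.** Let $j_1=\lceil\log_2a\rceil$. We count links according to their length.

- Each block has a bounded number of links longer than $2^{-j_0-1}$.
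- A link with length in $(2^{-j-2},2^{-j-1}]$ lies in a window of level $j$, and each such window contains at most four of them.
- A link of length at most $2^{-j_1-1}$ lies in a window of level $j_1$, and each such window contains a bounded number of grid points.

A block has at most $2^{j+1}$ windows of level $j$. By Lemma 5.5, the expected number of exposed links containing a grid point is at most $C+C\sum_{j=j_0}^{j_1}\omega_j$ per block.

Insert this in (8), apply Lemma 5.2, divide by $n$ and let $n\to\infty$. We obtain
$$\Lambda(a)\le C+C\sum_{j=j_0}^{\lceil\log_2a\rceil}\omega_j.$$
The right-hand side is $O(\log a)$ for $p=3$, $O(\log\log a)$ for $p=4$, and $O(1)$ for $p\ge5$. ∎

**Remark:** The growth in dimension four was obtained from the exact orthogonality $\Pi'\Pi=0$, which holds for diagonal Hessians. For other Hessians in that dimension we have not determined the order between the two bounds of Theorem 2.1. Higher order ARMA processes and non-quadratic functions are not covered.
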